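\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\lam}{\bm{\lambda}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Bounded Time-Varying Shifts of Control Barrier Functions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Wiltz and Dimarogonas on
uniformly time-varying Control Barrier Functions (CBFs). Let $b$ be a CBF on
$\{x \mid b(x)\geq-\Lambda\}$ with extended class~$\calK_e$ function $\alpha$,
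where $0<\Lambda<\infty$. Let $\lam$ be a piecewise differentiable function of
time with values in $[0,\Lambda]$ that jumps only upward and whose right
derivative is at least $\alpha(-\lam(t))$. We show that $b(x)+\lam(t)$ is then a
time-varying CBF. This contains the original theorem, which additionally asks
for a convex or concave bound on the rate of $\lam$. The comparison function of
the sum is given by a single formula, a supremum of increments of $\alpha$ over
a compact interval. The proof uses neither convexity nor case distinctions. An
example shows that the conclusion can fail for unbounded $\lam$, even under a
concave rate bound.
\end{abstract}

\begin{IEEEkeywords}
Control Barrier Functions, Comparison Functions, Time-Varying Constraints,
Nonsmooth Analysis
\end{IEEEkeywords}

\section{Introduction}

Control Barrier Functions (CBFs) certify that the state of a control system can
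be kept in a given set~\cite{Ames2017}. Since they are costly to synthesize
under input constraints, one would like to reuse a known CBF when the set changes
with time. The simplest way is to add an offset, which leads to functions
\begin{align}
	\label{eq:B}
	B(t,x) := b(x)+\lam(t).
\end{align}
Barriers of this form are used for temporal logic tasks~\cite{Lindemann2019} and
for prescribed-time control~\cite{Gadginmath2026}. The question is how fast
$\lam$ may decrease before $B$ ceases to be a CBF.

Wiltz and Dimarogonas gave a sufficient condition, first for differentiable $b$
and $\lam$ in~\cite{Wiltz2024} and then for nonsmooth ones
in~\cite[Thm.~4]{Wiltz2025}. They call the resulting CBFs \emph{uniformly
time-varying}. Their theorem concerns offsets with values in an interval
$[0,\Lambda]$. The rate of decrease is bounded by a convex or concave
class~$\calK$ function $\alpha_\lambda$, which has to be compatible with the
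extended class~$\calK_e$ function $\alpha$ of $b$. Nearly all of their proof is
spent on finding an extended class~$\calK_e$ function $\beta$ with
\begin{align}
	\label{eq:sum}
	\alpha(x_1)+\alpha_\lambda(x_2)\leq\beta(x_1+x_2)
\end{align}
for $x_1\geq-\Lambda$ and $x_2\in[0,\Lambda]$. This takes one lemma for convex
and one for concave $\alpha_\lambda$, with five cases in
total~\cite[Lemmas~6 and~7]{Wiltz2025}. The same argument appears in the
note~\cite{WiltzNote}, and the later extension to equivariant
systems~\cite[Lemma~2]{WiltzEqui} quotes its outcome. We know of no other proof.

Here we show that the compactness of $[0,\Lambda]$ can take the place of these
lemmas. Where $B(t,x)=s$ and $\lam(t)=\xi$, the hypotheses bound the best
achievable rate of change of $B$ from below by $-[\alpha(s-\xi)-\alpha(-\xi)]$.
For each fixed $\xi$, the bracket is an extended class~$\calK_e$ function
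of~$s$. So is its supremum over $\xi\in[0,\Lambda]$, and this supremum serves
as~$\beta$.

The note makes three contributions:
\begin{enumerate}
	\item We give a self-contained proof of \cite[Thm.~4]{Wiltz2025} that
	consists of one elementary lemma and one chain of inequalities.
	\item The proof shows that the convexity or concavity hypothesis can be
	deleted. In particular, for finite $\Lambda$, a function $\beta$ as
	in~\eqref{eq:sum} exists if and only if
	$\alpha(-\xi)\leq-\alpha_\lambda(\xi)$ on $[0,\Lambda]$.
	\item We show by example that the theorem does not extend to
	$\Lambda=\infty$, even for concave $\alpha_\lambda$.
\end{enumerate}

Two ingredients of our argument occur in~\cite[Sec.~III-C]{Wiltz2025}, outside
the proof given there. The left-hand side of~\eqref{eq:sum} is bounded by an
increment of $\alpha$ in~\cite[Remark~7]{Wiltz2025}, where this route is set
aside as requiring $\alpha$ to be globally Lipschitz. The same section ends by
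proposing a related supremum for computing $\beta$ numerically, without showing
that it is of class~$\calK_e$. Moreover, building comparison functions from
extrema over compact sets is a classical device~\cite{Khalil2002,Kellett2014},
used for barrier functions in~\cite{Ames2017,Konda2021}. What we add is the
observation that the increments involved have their base points in a compact
interval, and that this alone proves the theorem.

\emph{Notation:} By a \emph{class~$\calK$ function} we mean a strictly increasing
map $\R_{\geq0}\to\R_{\geq0}$ that vanishes at zero, and by an \emph{extended
class~$\calK_e$ function} such a map $\R\to\R$. This is the convention
of~\cite{Wiltz2025}. Continuity is usually required as well, for instance
in~\cite{WiltzNote}. Our results hold under both conventions, because the
function $\beta$ that we construct is continuous whenever $\alpha$ is. A function
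on $\R_{\geq0}$ is \emph{piecewise differentiable} if every interval $[0,T)$
splits into finitely many intervals $[t_i,t_{i+1})$ on each of which it is
continuously differentiable.

\section{Preliminaries}

We work in the setting of~\cite{Wiltz2025}. The system is
\begin{align}
	\label{eq:dyn}
	\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\calU\subseteq\R^m.
\end{align}
As usual, $f$ is Lipschitz continuous and the system forward complete, although
our proofs use neither property. The \emph{Dini derivative} of a real-valued
function $g$ at $z$ in direction $v$ is
\begin{align*}
	dg(z;v):=\lim_{\varepsilon\downarrow0}
	\frac{g(z+\varepsilon v)-g(z)}{\varepsilon}.
\end{align*}
For a function $B$ of $(t,x)$ and the direction $(1,v)$, we write $dB(t,x;1,v)$.
As in~\cite{Wiltz2025}, the existence of these limits is part of the two
definitions below, and all CBFs are meant in the Dini sense.

\begin{definition}[CBF]
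	\label{def:cbf}
	A locally Lipschitz function $b:\R^n\to\R$ is a \emph{CBF on}
	$\calD\subseteq\R^n$ for~\eqref{eq:dyn} if
	$\{x\mid b(x)\geq0\}\subseteq\calD$ and, for some extended class~$\calK_e$
	function $\alpha$,
	\begin{align}
		\label{eq:cbf}
		\sup_{u\in\calU}db(x;f(x,u))\geq-\alpha(b(x))
		\qquad\forall x\in\calD.
	\end{align}
	We say that $\alpha$ is \emph{associated with} $b$.
\end{definition}

A time-varying barrier $B:\R_{\geq0}\times\R^n\to\R$ is allowed to jump in time,
but only upward.

\begin{assumption}
	\label{ass:B}
	The function $B$ is locally Lipschitz in $x$ and piecewise differentiable in
	$t$. For all $t_0>0$ and $x\in\R^n$,
	\begin{align*}
		\lim_{t\uparrow t_0}B(t,x)\leq\lim_{t\downarrow t_0}B(t,x),
	\end{align*}
	with strict inequality if $B$ is discontinuous at $(t_0,x)$.
\end{assumption}

\begin{definition}[Time-Varying CBF]
	\label{def:tvcbf}
	A function $B$ satisfying Assumption~\ref{ass:B} is a \emph{time-varying CBF
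	on} $\calD$ for~\eqref{eq:dyn} if $\{x\mid B(t,x)\geq0\}$ is closed and
	contained in $\calD$ for every $t\geq0$ and, for some extended
	class~$\calK_e$ function $\beta$,
	\begin{align}
		\label{eq:tvcbf}
		\sup_{u\in\calU}dB(t,x;1,f(x,u))\geq-\beta(B(t,x))
	\end{align}
	at every $(t,x)\in\R_{\geq0}\times\calD$.
\end{definition}

\section{Uniformly Time-Varying CBFs}

We first describe the two summands in~\eqref{eq:B} and state the theorem. The
entire proof is in Section~\ref{sec:proof}.

\subsection{Shiftable CBFs and Their Offsets}

Adding a positive offset to $b$ enlarges its zero super-level set.
Inequality~\eqref{eq:cbf} is therefore needed also at states where $b$ is
negative.

\begin{definition}[Shiftable CBF \cite{Wiltz2025}]
	Let $\Lambda>0$ be a real number. A function $b$ is a
	\emph{$\Lambda$-shiftable CBF} for~\eqref{eq:dyn} if it is a CBF on
	\begin{align*}
		\calC_\Lambda:=\{x\mid b(x)\geq-\Lambda\}.
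	\end{align*}
\end{definition}

\begin{assumption}
	\label{ass:lambda}
	The offset $\lam:\R_{\geq0}\to[0,\Lambda]$ is piecewise differentiable, and
	$\lim_{t\uparrow t_0}\lam(t)<\lim_{t\downarrow t_0}\lam(t)$ at each of its
	discontinuities $t_0$.
\end{assumption}

In particular, the right derivative $d\lam(t;1)$ exists at every $t\geq0$.

\subsection{From Shiftable to Uniformly Time-Varying CBFs}

The theorem is most easily proved in a form that does not mention
$\alpha_\lambda$.

\begin{theorem}[Bounded Shifts of a CBF]
	\label{thm:main}
	Let $0<\Lambda<\infty$, and let $b$ be a $\Lambda$-shiftable CBF
	for~\eqref{eq:dyn} with associated extended class~$\calK_e$ function
	$\alpha$. Suppose that $\lam$ satisfies Assumption~\ref{ass:lambda} and
	\begin{align}
		\label{eq:rate}
		d\lam(t;1)\geq\alpha(-\lam(t))\qquad\forall t\geq0.
	\end{align}
	Then $B(t,x)=b(x)+\lam(t)$ is a time-varying CBF on $\calC_\Lambda$
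	for~\eqref{eq:dyn}. Inequality~\eqref{eq:tvcbf} holds on
	$\R_{\geq0}\times\calC_\Lambda$ with the extended class~$\calK_e$ function
	\begin{align}
		\label{eq:beta}
		\beta(s):=\sup_{\xi\in[0,\Lambda]}
		\big[\alpha(s-\xi)-\alpha(-\xi)\big],
	\end{align}
	which is continuous if $\alpha$ is.
\end{theorem}

The theorem of Wiltz and Dimarogonas is the following special case.

\begin{corollary}[{\cite[Thm.~4]{Wiltz2025}}]
	\label{cor:WD}
	Let $\Lambda$, $b$ and $\alpha$ be as in Theorem~\ref{thm:main}, and let
	$\lam$ satisfy Assumption~\ref{ass:lambda}. Suppose that a convex or concave
	class~$\calK$ function $\alpha_\lambda$ satisfies
	\begin{align}
		\label{eq:WD1}
		d\lam(t;1)&\geq-\alpha_\lambda(\lam(t)) &&\forall t\geq0,\\
		\label{eq:WD2}
		\alpha(-\xi)&\leq-\alpha_\lambda(\xi) &&\forall\xi\in[0,\Lambda].
	\end{align}
	Then $B$ is a time-varying CBF on $\calC_\Lambda$ for~\eqref{eq:dyn}. In
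	particular, \eqref{eq:tvcbf} holds on $\R_{\geq0}\times\calC_\Lambda$ for
	some extended class~$\calK_e$ function $\beta$.
\end{corollary}

Indeed, \eqref{eq:WD1} and \eqref{eq:WD2} with $\xi=\lam(t)$
give~\eqref{eq:rate}, whether or not $\alpha_\lambda$ is convex or concave.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The only point that needs an argument is that~\eqref{eq:beta} defines a
comparison function.

\begin{lemma}
	\label{lem:beta}
	If $\alpha$ is an extended class~$\calK_e$ function and $0<\Lambda<\infty$,
	then $\beta$ in~\eqref{eq:beta} is an extended class~$\calK_e$ function. If
	$\alpha$ is continuous, so is $\beta$.
\end{lemma}

\begin{proof}
	The bracket in~\eqref{eq:beta} is at most $\alpha(s)-\alpha(-\Lambda)$ and
	vanishes for $s=0$. Hence $\beta$ is finite and $\beta(0)=0$.

	Let $s<r$. Since $[0,\Lambda]$ is compact, the supremum $\beta(s)$ is
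	approached along a convergent sequence $\xi_k\to\xi^*$. Fix $p,q$ with
	$s-\xi^*<p<q<r-\xi^*$. For large $k$ we have $s-\xi_k<p<q<r-\xi_k$, and thus
	\begin{align*}
		\beta(r)&\geq\alpha(r-\xi_k)-\alpha(-\xi_k)\\
		&\geq\big[\alpha(s-\xi_k)-\alpha(-\xi_k)\big]+\alpha(q)-\alpha(p).
	\end{align*}
	Letting $k\to\infty$ gives
	$\beta(r)\geq\beta(s)+\alpha(q)-\alpha(p)>\beta(s)$.

	Finally, for all $r,s\in\R$,
	\begin{align}
		\label{eq:modulus}
		|\beta(r)-\beta(s)|\leq\sup_{\xi\in[0,\Lambda]}
		|\alpha(r-\xi)-\alpha(s-\xi)|.
	\end{align}
	A continuous $\alpha$ is uniformly continuous on $[s-\Lambda-1,s+1]$, so the
	right-hand side then tends to zero as $r\to s$.
\end{proof}

\begin{remark}
	The sequence $\xi_k$ serves only to admit discontinuous $\alpha$. For
	continuous $\alpha$, the supremum $\beta(s)$ is attained at some $\xi$, and
	strict monotonicity is the single line
	\begin{align*}
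		\beta(s)=\alpha(s-\xi)-\alpha(-\xi)
		<\alpha(r-\xi)-\alpha(-\xi)\leq\beta(r).
	\end{align*}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	The function $B$ has the regularity of $b$ in $x$, and the regularity and
	the jumps of $\lam$ in $t$. It therefore satisfies Assumption~\ref{ass:B}.
	The set $\{x\mid b(x)\geq-\lam(t)\}$ is closed because $b$ is continuous,
	and it lies in $\calC_\Lambda$ because $\lam(t)\leq\Lambda$.

	Fix $t\geq0$ and $x\in\calC_\Lambda$. Put $\xi:=\lam(t)\in[0,\Lambda]$ and
	$s:=B(t,x)$, so that $b(x)=s-\xi$. A difference quotient of $B$ is the sum
	of those of $b$ and $\lam$, so $dB(t,x;1,v)$ exists and equals
	$db(x;v)+d\lam(t;1)$. By~\eqref{eq:cbf} and~\eqref{eq:rate}, and then
	by~\eqref{eq:beta},
	\begin{align*}
		\sup_{u\in\calU}dB(t,x;1,f(x,u))
		\geq-\alpha(s-\xi)+\alpha(-\xi)\geq-\beta(s).
	\end{align*}
	This is~\eqref{eq:tvcbf}, and $\beta$ has the stated properties by
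	Lemma~\ref{lem:beta}.
\end{proof}

\subsection{Sums of Comparison Functions}

The proof did not pass through~\eqref{eq:sum}. Since that inequality is used
elsewhere~\cite{WiltzEqui}, we record what Lemma~\ref{lem:beta} says about it.

\begin{corollary}
	\label{cor:sum}
	Let $\alpha$ be an extended class~$\calK_e$ function, $\alpha_\lambda$ a
	class~$\calK$ function, and $0<\Lambda<\infty$. Some extended
	class~$\calK_e$ function $\beta$ satisfies~\eqref{eq:sum} for all
	$x_1\geq-\Lambda$ and $x_2\in[0,\Lambda]$ if and only if~\eqref{eq:WD2}
	holds.
\end{corollary}

\begin{proof}
	Assume~\eqref{eq:WD2} and define $\beta$ by~\eqref{eq:beta}. The choice
	$s=x_1+x_2$, $\xi=x_2$ gives
	\begin{align*}
		\alpha(x_1)+\alpha_\lambda(x_2)\leq\alpha(x_1)-\alpha(-x_2)
		\leq\beta(x_1+x_2).
	\end{align*}
	Conversely, \eqref{eq:sum} at $(x_1,x_2)=(-\xi,\xi)$ is~\eqref{eq:WD2}.
\end{proof}

\begin{remark}
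	The necessity of~\eqref{eq:WD2} is due to~\cite[Remark~7]{Wiltz2025}. That
	remark also argues that~\eqref{eq:WD2} is not sufficient, because the
	increments of $\alpha$ over intervals of a given length may be unbounded as
	the interval moves along $\R$. For finite $\Lambda$ this obstacle does not
	arise, as the endpoint $-x_2$ stays in $[-\Lambda,0]$.
\end{remark}

\subsection{Discussion}

The proof in~\cite{Wiltz2025} extends $\alpha_\lambda$ to a convex or concave
function on $\R$, in the convex case by means of a convex majorant of $\alpha$.
It then applies superadditivity, monotonicity of difference quotients and a
reflection inequality, according to the signs of $x_1$ and $x_1+x_2$, and pieces
$\beta$ together from the resulting bounds. Lemma~\ref{lem:beta} replaces all of
these steps.

In exchange, $\beta$ is given as a one-dimensional supremum and not by a
piecewise formula. It depends only on $\alpha$ and $\Lambda$, so one $\beta$
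serves every admissible offset. By~\eqref{eq:modulus}, it is locally Lipschitz
if $\alpha$ is. The supremum can often be evaluated. If $\alpha$ is convex or
concave on all of $\R$, the bracket in~\eqref{eq:beta} is monotone in $\xi$, and
\begin{align*}
	\beta(s)=\max\{\alpha(s),\ \alpha(s-\Lambda)-\alpha(-\Lambda)\}.
\end{align*}
For linear $\alpha$, this gives $\beta=\alpha$.

\section{Examples}

The following examples illustrate formula~\eqref{eq:beta}, the gain in
generality, and the role of the bound $\Lambda$. The proof does not depend on
them.

\subsection{Square-Root Rate Bound}

Let $\alpha(s)=c\,\mathrm{sgn}(s)\sqrt{|s|}$ with $c>0$, as for the mobile robot
in~\cite[Sec.~VI-A]{Wiltz2025}. The bracket in~\eqref{eq:beta} equals
$c(\sqrt{\xi}+\sqrt{s-\xi})$ for $\xi\leq s$ and $c(\sqrt{\xi}-\sqrt{\xi-s})$ for
$\xi\geq s$. If $s<0$, it increases with $\xi$. If $s>0$, it increases up to
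$\xi=s/2$ and decreases afterwards. Hence
\begin{align*}
	\beta(s)=
	\begin{cases}
		c\,(\sqrt{\Lambda}-\sqrt{\Lambda-s}) & \text{if } s<0,\\
		c\,\sqrt{2s} & \text{if } 0\leq s\leq2\Lambda,\\
		c\,(\sqrt{\Lambda}+\sqrt{s-\Lambda}) & \text{if } s>2\Lambda.
	\end{cases}
\end{align*}
Here $\alpha_\lambda(\xi)=c\sqrt{\xi}$ has infinite slope at zero, so the concave
extension to $\R$ used in the proof of~\cite[Lemma~7]{Wiltz2025} does not exist.
Theorem~\ref{thm:main} confirms that the conclusion holds in this case too.

\subsection{Rate Bound That Is Neither Convex nor Concave}

Let $\alpha(s)=s+\sin s$ and $\Lambda=2\pi$, and let $\lam$ solve
$\dot{\lam}=\alpha(-\lam)$ with $\lam(0)=2\pi$. This offset decreases through all
values in $(0,2\pi]$, and Theorem~\ref{thm:main} admits it.
Conditions~\eqref{eq:WD1} and~\eqref{eq:WD2} force
$\alpha_\lambda(\xi)=\xi+\sin\xi$ on $(0,2\pi]$, which is neither convex nor
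concave. Corollary~\ref{cor:WD} thus does not apply to this $\alpha$ and $\lam$.

\subsection{Unbounded Offsets}

The number $\Lambda$ in~\cite[Thm.~4]{Wiltz2025} is finite, but the concave
lemma~\cite[Lemma~7]{Wiltz2025} is stated to persist as the length of the
interval tends to infinity. Our results cover every finite length. Hence, if
\eqref{eq:cbf} holds on all of $\R^n$, they apply to nonnegative offsets with any
finite bound. For unbounded offsets, however, the conclusion can fail.

Consider $\dot x=u$ on $\R$ with $|u|\leq1$, and let $b(x)=x$. Then
\eqref{eq:cbf} holds on $\R$ with $\alpha=\tanh$. The concave function
$\alpha_\lambda(\xi)=\tanh\xi$ satisfies~\eqref{eq:WD2} for all $\xi\geq0$.
Define the smooth offset $\lam$ by
\begin{align*}
	\dot{\lam}(t)=-\tanh\lam(t)+4\sin^2t,\qquad\lam(0)=0.
\end{align*}
It is nonnegative by comparison with the zero solution of $\dot y=-\tanh y$, and
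it satisfies~\eqref{eq:WD1}. Integrating $\dot{\lam}\geq4\sin^2t-1$ shows that
$\lam(k\pi)\geq k\pi$ for $k\in\mathbb{N}$. At $t_k=k\pi$ and
$x_k=-1-\lam(t_k)$, we have $B(t_k,x_k)=-1$ and
\begin{align*}
	\sup_{|u|\leq1}dB(t_k,x_k;1,u)=1-\tanh\lam(t_k)\to0
	\quad(k\to\infty).
\end{align*}
Inequality~\eqref{eq:tvcbf} would bound these numbers from below by
$-\beta(-1)>0$. So $B$ is not a time-varying CBF on $\R$, and neither
Theorem~\ref{thm:main} nor Corollary~\ref{cor:WD} extends to $\Lambda=\infty$.

\section{Conclusion}

The theorem of Wiltz and Dimarogonas follows from one elementary fact: the
supremum of the increments of an extended class~$\calK_e$ function, taken over a
compact interval of base points, is again of class~$\calK_e$. A
$\Lambda$-shiftable CBF therefore remains a CBF under every piecewise
differentiable offset with values in $[0,\Lambda]$ that jumps only upward and
obeys~\eqref{eq:rate}. No convex or concave rate bound has to be selected in the
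design, whereas the finiteness of $\Lambda$ cannot be dropped in general.

\end{document}
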